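# What Costs in the Updating Rule Are Worth: Tight Round Bounds for Boosting under Cost-Dependent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaCost puts misclassification costs into a booster's weight updating rule, and not only into its initial distribution. We determine how many rounds this can save on training cost, for ±1-valued hypotheses and worst-case weak learners. The edge assumption under which AdaCost's bound decays gives each example an edge $\theta_i$ that depends on its cost $c_i$. An update of AdaCost's form, with a different adjustment function, then reaches cost $B_T=\sum_i c_ie^{-\theta_i^2T/2}$ in $T$ rounds.

Our main result is a lower bound for every booster that uses costs only in its initial weights and afterwards tells examples apart only by labels and past predictions. On samples of total cost at most $e^\lambda B_T$, where $1\le\lambda\le T/18$, such a booster needs $T\ln\lambda-O(T)$ rounds in the worst case to come within a constant factor of $B_T$. We give one that needs only $T\ln\lambda+O(T)$. AdaBoost can need order $T^2$ rounds from every cost-based initial distribution.

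## 1 Introduction

Costs can enter boosting in two places. One can give expensive examples large initial weights and run an ordinary booster such as AdaBoost [7]. One can also let costs change how weights are updated. Fan, Stolfo, Zhang and Chan [3] proposed AdaCost on the thesis that the second use adds something to the first. They supported the thesis with experiments and a bound on training cost.

Much later work points the other way. Zadrozny, Langford and Abe [15] reduce cost minimization to error minimization by reweighting. Ting [14] and Landesa-Vázquez and Alba-Castro [8] compare many cost-adjusted updates. Nikolaou et al. [10] review fifteen variants and recommend ordinary AdaBoost with calibration and a shifted threshold. Bressan et al. [1, 2] characterize which cost-sensitive guarantees can be boosted. To our knowledge, no earlier result compares the numbers of rounds needed by the best boosters of the two kinds.

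We make this comparison under AdaCost's own edge assumption. That assumption is a strong one: it asks the weak learner to do better on more expensive examples. Let $d$ be the total cost, and consider samples with $\ln(d/B_T)\le\lambda$, where $1\le\lambda\le T/18$. The worst-case numbers of rounds needed to reach cost $O(B_T)$ are as follows.

| Booster | Rounds |
|---|---|
| Costs in the updating rule | at most $T$ |
| Best booster with costs only in the initial weights | $T\ln\lambda\pm O(T)$ |
| AdaBoost with the best cost-based initial weights, at $\lambda=\Theta(T)$ | $\Theta(T^2)$ |

So the thesis is correct under this assumption, and the saving is a factor $\ln\ln(d/B_T)$. We also find the whole trade-off. After $n$ rounds, the best booster that uses costs only in its initial weights has worst-case cost
$$B_T\cdot\exp\big(\Theta(\lambda e^{-n/T})\big),$$
as long as $\lambda e^{-n/T}$ exceeds an absolute constant. At $n=T$ this can be exponentially larger than $B_T$.

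Section 2 sets up the model and improves AdaCost's bound. Section 3 proves the lower bound, gives the matching method, and treats AdaBoost.

## 2 Cost in the Updating Rule

### 2.1 Difference from AdaBoost

The training set is $((x_i,c_i,y_i))_{i\le m}$, with $c_i>0$, $y_i\in\{-1,+1\}$ and $d=\sum_i c_i$. In round $t$ the booster chooses a distribution $D_t$ and receives a ±1-valued hypothesis $h_t$. Write $u_t(i)=y_ih_t(x_i)$. The *history* of example $i$ before round $t$ is $u_{<t}(i)=(u_1(i),\dots,u_{t-1}(i))$. The *cost* of a classifier is the sum of $c_i$ over its training mistakes.

AdaCost multiplies $D_t(i)$ by $\exp(-\alpha_tu_t(i)\beta(i))$ and normalizes. Here $\beta(i)$ is $\beta_+(c_i)$ after a correct prediction and $\beta_-(c_i)$ after a wrong one, with $0\le\beta_+\le\beta_-\le1$. Corollary 1 of [3] bounds its cost by $d\prod_t\sqrt{1-r_t^2}$, where $r_t=\sum_iD_t(i)u_t(i)\beta(i)$. If the weak learner achieves $r_t\ge r$ on every distribution, this gives
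$$d(1-r^2)^{T/2}.\tag{1}$$

That assumption says more than (1) uses. Let $\bar\beta_i=(\beta_-(c_i)+\beta_+(c_i))/2$, assumed positive. Then
$$r_t-r=\sum_iD_t(i)\,\bar\beta_i\,(u_t(i)-\theta_i),\qquad \theta_i=\frac{(\beta_-(c_i)-\beta_+(c_i))/2+r}{\bar\beta_i}\ \ge\ r .$$
After reweighting by $\bar\beta$, the assumption is that for every distribution $D$ the learner returns $h$ with
$$\sum_iD(i)\,\big(y_ih(x_i)-\theta_i\big)\ge0.\tag{2}$$

We call such a learner a *$\theta$-learner*. Its answers may depend on the round. Throughout, $\theta_i\in[0,1)$ is a function of $c_i$, and
$$B_T=\sum_ic_ie^{-\theta_i^2T/2}.$$
The experiments in [3] use $\beta_\pm(c)=(1\mp c)/2$. In that case no reweighting is needed and $\theta_i=c_i+2r$. Our separating samples have this form, with $r>0$.

We compare two classes of boosters.

- A booster is **cost-updating** if $D_t(i)=g_t(c_i,y_i,u_{<t}(i))$.
- It is **cost-initialized** if $D_t(i)=w(c_i)\,g_t(y_i,u_{<t}(i))$, where $w\ge0$ is fixed before the first round.

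The functions $w$ and $g_t\ge0$ are arbitrary. They may be chosen with full knowledge of the training set, of $\theta$, and of the hypotheses received so far. After $n$ rounds the booster may output any function of $(c,h_1(x),\dots,h_n(x))$. Our upper bounds use only weighted votes, which do not need $c$ at test time.

AdaCost is cost-updating. AdaBoost, boost-by-majority [5], RobustBoost [6] and SmoothBoost [12] are cost-initialized, whatever cost-based weights they start from. Freund's lower bound [5] does not separate the classes, since it has a single edge and is attained by boost-by-majority.

All our lower bounds use the following device, in the spirit of Freund's majority-vote game [5]. Fix integers $b$ and $n$. A *block* is a set of $2(2b)^n$ distinct examples of equal cost, half of them with each label. Let $\vartheta\in[0,1]$ be a multiple of $1/b$. A hypothesis gives *drift* $\vartheta$ to the members of a block with a given label and history if it is correct on exactly a fraction $(1+\vartheta)/2$ of them. The block size allows such splits for $n$ rounds.

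We specify only the hypotheses of the run, and check (2) for the distributions that the booster can produce. On any other distribution the learner returns the perfect hypothesis.

### 2.2 Training Misclassification Cost Upper Bound

Our first theorem fixes the benchmark. Its proof is a routine use of the potentials of drifting games [11, 9]. The quantity $B_T$ is also the familiar bound for a vote of $T$ hypotheses sampled from a combination with margins $\theta_i$ [13].

**Theorem 1**
*(a) Run AdaCost's update for $T$ rounds with $\alpha_t=1$ and*
$$\beta_+=\ln(1+\theta_i),\qquad\beta_-=-\ln(1-\theta_i),\qquad D_1(i)\propto c_i\theta_i(1-\theta_i^2)^{T/2-1}.$$
*Against every $\theta$-learner, the majority vote has cost at most $\sum_ic_i(1-\theta_i^2)^{T/2}\le B_T$.*

*(b) Suppose the sample is a union of blocks for $T$ rounds, and each $\theta_i\le1/2$ is a multiple of $1/b$. Then every cost-updating booster with $T$ rounds has cost at least $B_{3T}/4$ against some $\theta$-learner.*

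**Proof:** (a) If every $\theta_i$ is zero the claim is trivial. Otherwise let
$$X_t(i)=c_i(1-\theta_i^2)^{T/2}\prod_{s\le t}\big(1+\theta_iu_s(i)\big)^{-1}.$$
The stated update gives $D_t(i)\propto X_{t-1}(i)\theta_i/(1-\theta_i^2)$. Since $u_t(i)=\pm1$,
$$X_t(i)-X_{t-1}(i)=-X_{t-1}(i)\frac{\theta_i}{1-\theta_i^2}\big(u_t(i)-\theta_i\big).$$
By (2), $\sum_iX_t(i)$ never increases. If $\sum_tu_t(i)\le0$, then $\prod_t(1+\theta_iu_t(i))\le(1-\theta_i^2)^{T/2}$, so $X_T(i)\ge c_i$. The cost is therefore at most $\sum_iX_0(i)$.

(b) Always give drift $\theta_i$. Then (2) holds with equality. Consider the examples of one cost value, with edge $\theta$ and total cost $C$. The positive ones show the prediction pattern $p\in\{\pm1\}^T$ with frequency $P(p)=\prod_t(1+\theta p_t)/2$. The negative ones show it with frequency $P(-p)$. By Cauchy–Schwarz, any classifier pays at least
$$\frac C2\sum_p\min\{P(p),P(-p)\}\ \ge\ \frac C4\Big(\sum_p\sqrt{P(p)P(-p)}\Big)^2=\frac C4(1-\theta^2)^T.$$
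Finally, $1-\theta^2\ge e^{-3\theta^2/2}$ for $\theta\le1/2$. ■

Since $\theta_i\ge r$, part (a) improves (1) under the same assumption. The adjustment function in (a) need not be the one that defined $\theta$. It satisfies $\beta_-\ge\beta_+$, as [3] requires. However, $\beta_+$ grows with $\theta_i$, whereas [3] requires $\beta_+$ not to grow with the cost. We do not claim that AdaCost with its original parameters attains $B_T$.

## 3 Cost in the Initial Distribution

### 3.1 Training Misclassification Cost Lower Bound

**Theorem 2** *Suppose $\lambda\le T/18$ and $\lambda e^{-n/T}\ge15000$. There is a sample with $\theta_i=c_i+2r\le1/2$ for some $r>0$, and with $\lambda/2\le\ln(d/B_T)\le\lambda$, that has the following property. Every cost-initialized booster with $n$ rounds has, against some $\theta$-learner, cost at least*
$$B_T\exp\big(\lambda e^{-n/T}/5000\big).$$

The idea is that examples with a small edge can hide among examples with a larger one. While both kinds share a history, the booster cannot change their relative weight. The weak learner can then guess at random on the first kind and make up the deficit on the second. We arrange many levels that hide behind each other, so that the booster must uncover them one at a time.

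We first build the sample and the learner, and then prove two lemmas about them.

**The sample.** Set
$$K=\big\lceil e^{(7+n/T)/2}\big\rceil,\qquad b=\big\lceil K\sqrt{T/(2\lambda)}\big\rceil,\qquad\Delta=\frac T{2b^2},\qquad G=e^{\Delta/2}.$$
Then $K\ge34$, $b\ge3K$ and $K^2\le1165e^{n/T}$. It follows that
$$0.98\lambda\le\Delta K^2\le\lambda,\qquad\Delta\ge\lambda e^{-n/T}/1200\ge12.\tag{3}$$

There are $K$ levels. An example of level $k$ has cost $(k-\frac12)/b$. With $r=1/(4b)$, its edge is $k/b$, and its factor in $B_T$ is $e^{-\Delta k^2}$.

Measure total costs in units of $2(2b)^n$, so that one block costs at most $1/2$. Level $k$ consists of two unions of blocks:

- a *main part*, with cost between $e^{\Delta k^2}/k^2$ and $2e^{\Delta k^2}/k^2$;
- a *reserve*, with cost between $G$ and $2G$.

Summing over levels gives $B_T\le4$. Also $e^{\Delta K^2}/K^2\le d\le e^{\Delta K^2}B_T$. With (3), this gives $\lambda/2\le\ln(d/B_T)\le\lambda$.

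**The learner.** Fix the booster, and hence $w$. The *weight* of a set of examples is the sum of $w(c_i)$ over the set. Let $w_k$ be the weight per unit of cost at level $k$. Choose $k^*$ to minimize $kw_k$, and call the reserve of level $k^*$ the *victims*.

If $w_{k^*}=0$, give the victims drift $0$ and everything else drift $1$. Then (2) holds, and every classifier errs on half of the victims. The cost is at least $G/2$, which exceeds the bound $G/4$ obtained below.

Otherwise scale $w$ so that $k^*w_{k^*}=1$. The victims then have weight at most $2G/k^*$. The main part of level $k$ has weight
$$W_k\ge e^{\Delta k^2}/k^3.\tag{4}$$
Define
$$\vartheta_k=\frac{k+1}b,\qquad N_k=2G+\sum_{j<k}jW_j .$$

For a sequence $p$ of signs we define stopping times $0=\tau_K\le\tau_{K-1}\le\dots\le\tau_0\le\infty$. For $k=K,\dots,1$, let
$$\Lambda_k(t)=\prod_{\tau_k<s\le t}(1+\vartheta_kp_s),\qquad \tau_{k-1}=\min\{t\ge\tau_k:\ W_k\Lambda_k(t)<N_k\}.$$

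In round $t+1$, examples with history $p=(p_1,\dots,p_t)$ receive the following drifts.

| Examples | Drift |
|---|---|
| Main part of level $k$ | $0$ if $t<\tau_k$, otherwise $\vartheta_k$ |
| Victims | $0$ if $t<\tau_0$, otherwise $1$ |
| Other reserves | $1$ |

**Lemma 1** *These hypotheses satisfy (2) for every distribution that the booster can produce.*

**Proof:** Fix a label and a history $p$ of length $t$, and call the examples that have both a *cell*. On a cell, $D_{t+1}$ is a constant multiple of $w$. It therefore suffices to show that $\sum w(c_i)(u_{t+1}(i)-\theta_i)\ge0$ over each cell.

If $t\ge\tau_0$, every example receives a drift at least as large as its edge. Otherwise $\tau_k\le t<\tau_{k-1}$ for a unique $k$.

The only examples whose drift is below their edge are then the victims and the main parts of levels $j<k$. Along this history they have always had drift $0$, so the cell holds a fraction $2^{-t-1}$ of each of these sets. Their total contribution is at least
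$$-2^{-t-1}\Big(\frac{2G}{k^*}\cdot\frac{k^*}b+\sum_{j<k}W_j\frac jb\Big)=-2^{-t-1}\frac{N_k}b .$$

The cell holds a fraction $2^{-t-1}\Lambda_k(t)$ of the main part of level $k$, whose drift exceeds its edge by $1/b$. That part contributes $2^{-t-1}W_k\Lambda_k(t)/b$. Since $t<\tau_{k-1}$, we have $W_k\Lambda_k(t)\ge N_k$. All other contributions are non-negative. ■

**Lemma 2** *If $p$ is uniformly random, then $\Pr(\tau_0\le n)\le1/4$.*

**Proof:** Let
$$\zeta_k=\frac{1-\vartheta_k^2}{\Delta(k+2)^2}.$$
These numbers lie in $(0,1)$ and decrease with $k$. For $\zeta\le1$, the coefficients $\zeta(\zeta+1)\cdots(\zeta+j-1)/j!$ of the binomial series are non-increasing in $j$. Hence, for a uniform sign $\xi$,
$$\mathbb E(1+\vartheta_k\xi)^{-\zeta_k}\le1+\frac{\zeta_k(1+\zeta_k)\vartheta_k^2}{2(1-\vartheta_k^2)}=1+\frac{(1+\zeta_k)(k+1)^2}{(k+2)^2\,T}\le e^{1/T}.$$

For $s\le\tau_0$, let $k(s)$ be the index with $\tau_{k(s)}<s\le\tau_{k(s)-1}$. It is determined by $p_1,\dots,p_{s-1}$. Thus
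$$M_t=\prod_{s\le\min(t,\tau_0)}e^{-1/T}\big(1+\vartheta_{k(s)}p_s\big)^{-\zeta_{k(s)}}$$
is a non-negative supermartingale with $M_0=1$.

Suppose $\tau_0\le n$. If $W_k<N_k$, then $\tau_{k-1}=\tau_k$ and $\Lambda_k(\tau_{k-1})=1$. Otherwise $\Lambda_k(\tau_{k-1})<N_k/W_k$. Since $N_{k+1}=N_k+kW_k$, in both cases
$$\Lambda_k(\tau_{k-1})^{-1}\ge\max\Big\{1,\frac{W_k}{N_k}\Big\}\ge\frac{N_{k+1}}{(k+1)N_k}.$$
So on this event $M_n\ge e^{S-n/T}$, where
$$S=\sum_{k=1}^K\zeta_k\big(\ln N_{k+1}-\ln N_k-\ln(k+1)\big).$$
Markov's inequality gives $\Pr(\tau_0\le n)\le e^{n/T-S}$.

It remains to bound $S$ for all initial weights at once. Because the $\zeta_k$ decrease, each of $\ln N_2,\dots,\ln N_{K+1}$ has a non-negative coefficient in $S$. We may therefore replace $\ln N_{k+1}$ by its lower bound $\Delta k^2-2\ln k$ from (4). Also $\ln N_1=\Delta/2+\ln2$.

After this replacement the term $k=1$ is non-negative. For $k\ge2$ we use $2\ln\frac k{k-1}\le\ln4$, and obtain
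$$S\ \ge\ \sum_{k=2}^K\frac{2k-1}{(k+2)^2}-\sum_{k=2}^K\frac{2k}{b^2}-\sum_{k\ge2}\frac{\ln(4(k+1))}{12(k+2)^2}.$$
The first sum is at least $2\ln(K/4)-5/3$. Each of the other two is at most $1/4$. Thus $S\ge2\ln K-5\ge n/T+2$, and $e^{-2}<1/4$. ■

**Proof of Theorem 2:** Let $E\subseteq\{\pm1\}^n$ be the set of histories with $\tau_0>n$. By Lemma 2, at least half of all $p$ have both $p\in E$ and $-p\in E$.

For such a $p$, consider the positive victims with history $p$ and the negative victims with history $-p$. Each group has cost at least $2^{-n}G/2$. The two groups have the same cost value and the same predictions $(h_1,\dots,h_n)=p$, so the final classifier errs on one of them.

The total cost is at least $G/4$. By (3) and $B_T\le4$,
$$G/4\ \ge\ B_T\,e^{\Delta/2}/16\ \ge\ B_T\,e^{\Delta/4}\ \ge\ B_T\exp(\lambda e^{-n/T}/5000).\qquad ■$$

The proof shows where the logarithm comes from. Uncovering level $k$ takes about $2T/k$ rounds, and the initial weights cannot shorten the total by more than $O(T)$. The update of Theorem 1 works on all levels during the same $T$ rounds.

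### 3.2 A Matching Method

We now show that Theorem 2 cannot be substantially improved. Let $T\ge16$, $\delta=T^{-1/2}$, $\rho=(1+1/T)^{-1/2}$, and
$$\varphi(z)=\begin{cases}e^{-z^2/2},&z\ge1,\\ e^{-1/2}(2-z),&z\le1.\end{cases}$$
This function is convex and strictly decreasing. On $[0,1]$ the ratio $\varphi(z)e^{z^2/2}$ decreases from $2e^{-1/2}$ to $1$, so
$$e^{-z^2/2}\le\varphi(z)\le\tfrac54e^{-z^2/2}\qquad(z\ge0).\tag{5}$$

The method is shown in Figure 1. Discounted margins and Gaussian-shaped weights appear in RobustBoost [6], and the discounted step resembles a Frank–Wolfe step [4]. The analysis below charges each example to its own edge, which the method does not know.

> - Given: the sample, $T$, $n$, and a number $\lambda\ge\ln(d/B_T)$.
> - Set $z_0(i)=\sqrt{2\lambda}$ for all $i$.
> - For $t=1,\dots,n$:
>   1. Set $D_t(i)\propto c_i\big[\varphi(\rho z_{t-1}(i)-\delta)-\varphi(\rho z_{t-1}(i)+\delta)\big]$.
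>   2. Obtain $h_t$ from the weak learner.
>   3. Set $z_t(i)=\rho z_{t-1}(i)+\delta u_t(i)$.
> - Output $\operatorname{sign}\big(\sum_t\rho^{\,n-t}h_t(x)\big)$.
>
> **Figure 1:** A cost-initialized booster with discounted margins

**Lemma 3** *Let $\xi\in\{\pm1\}$ have mean $\theta\in[0,1]$. For every real $z$,*
$$\mathbb E\,\varphi(\rho z+\delta\xi)\le\rho\,\varphi(z)+\varphi(\theta\sqrt T)/T.$$

**Proof:** First suppose $\rho z\ge1+\delta$, and put $q=\delta\rho z$. Then $z^2=(\rho z)^2+q^2$. Hoeffding's lemma gives $\mathbb Ee^{-q\xi}\le e^{-q\theta+q^2/2}$. Together with $e^{-\delta^2/2}\le\rho$, this yields
$$\mathbb E\,\varphi(\rho z+\delta\xi)=\varphi(z)\,e^{q^2/2-\delta^2/2}\,\mathbb Ee^{-q\xi}\le\rho\,\varphi(z)\,e^{v},\qquad v=q(q-\theta).$$
If $v\le0$ we are done. Otherwise $q>\theta$, so $v\le q^2-\theta^2$ and
$$\varphi(z)\le e^{-Tq^2/2}\le e^{-T\theta^2/2}e^{-Tv/2}.$$
Using $e^v-1\le ve^v$ and (5),
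$$\varphi(z)(e^v-1)\le e^{-T\theta^2/2}\,ve^{-(T/2-1)v}\le\frac{2e^{-T\theta^2/2}}{e(T-2)}\le\frac{\varphi(\theta\sqrt T)}T .$$

Now suppose $\rho z<1+\delta$. Let $\psi(z)=e^{-1/2}(2-z)$, so that $\psi\le\varphi$. We have $\varphi''(1)=0$ and $\varphi'''\le2e^{-1/2}$ on $[1,\infty)$. Hence $\varphi(s)\le\psi(s)+\max(s-1,0)^3/4$ for all $s$, and
$$\mathbb E\,\varphi(\rho z+\delta\xi)\le\psi(\rho z+\delta\theta)+2\delta^3=\rho\,\psi(z)+e^{-1/2}\big(2(1-\rho)-\delta\theta\big)+2\delta^3 .$$
Since $2(1-\rho)\le\delta^2$ and $2\delta\le e^{-1/2}$, the right side is at most $\rho\,\psi(z)+\delta^2\psi(\theta\sqrt T)$. ■

**Theorem 3** *Let $T\ge16$ and $\lambda\ge\ln(d/B_T)$. Against every $\theta$-learner, the booster of Figure 1 has cost at most*
$$3B_T\exp\big(\lambda e^{-n/(T+1)}\big).$$

**Proof:** Let $L_t=\sum_ic_i\varphi(z_t(i))$. For $u=\pm1$ and $\xi$ as in Lemma 3,
$$\varphi(\rho z+\delta u)=\mathbb E\,\varphi(\rho z+\delta\xi)-\frac{u-\theta}2\big[\varphi(\rho z-\delta)-\varphi(\rho z+\delta)\big].$$
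Apply this to each example with $\theta=\theta_i$, multiply by $c_i$, and sum. By (2), the terms with brackets contribute at most zero. Lemma 3 and (5) then give
$$L_t\le\rho L_{t-1}+\frac{5B_T}{4T}.$$
We have $1-\rho\ge1/(2T+2)$ and $L_0\le\frac54de^{-\lambda}\le\frac54B_T$. By induction, $L_t\le3B_T$ for all $t$.

A misclassified example has $z_n(i)\le\rho^n\sqrt{2\lambda}$. By (5), it has $\varphi(z_n(i))\ge\exp(-\lambda\rho^{2n})$. The cost is thus at most $L_n\exp(\lambda\rho^{2n})$, and $\rho^2\le e^{-1/(T+1)}$. ■

The choice $\lambda=T/2$ is always valid and needs no knowledge of $\theta$. Standard analyses of AdaBoost and smooth boosting use a single lower bound on the edge. They give $O(T\lambda)$ rounds or more for reaching $O(B_T)$, which Theorem 3 reduces to $O(T\ln\lambda)$ for $\lambda\ge2$.

**Corollary 1** *Fix $A\ge9$, and let $1\le\lambda\le T/18$. Consider all samples and edges with $\ln(d/B_T)\le\lambda$. The least number of rounds in which a cost-initialized booster can guarantee cost at most $A\,B_T$ on all of them is*
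$$T\ln\lambda\pm O_A(T).$$

**Proof:** With $n=\lceil(T+1)\ln\lambda\rceil$, Theorem 3 gives cost at most $3eB_T<9B_T$. Theorem 2 excludes every $n$ with $\lambda e^{-n/T}>\max\{15000,\ 5000\ln A\}$. ■

In the range of Theorem 2 we have $n\le T\ln T$, so $e^{-n/(T+1)}=\Theta(e^{-n/T})$. Theorems 2 and 3 therefore give the trade-off stated in the introduction.

No cleverer cost-adjusted update widens the gap by more than a constant factor on the samples of Theorem 1(b). For $T\ge6$, apply Theorem 3 with $3T$ in place of $T$. Whatever a cost-updating booster guarantees there in $T$ rounds, Figure 1 guarantees within a factor $36$ in $O(T\ln T)$ rounds.

### 3.3 Example

The baseline in [3] is AdaBoost, with $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$ and $r_t=\sum_iD_t(i)u_t(i)$. It can always reach cost $3B_T$ in $\lceil2T\ln(d/B_T)\rceil$ rounds, which is at most $T^2$. To do so, give weight zero to the examples with $\theta_i^2T<1$. They cost at most $\sqrt e\,B_T$ in total, and the rest have edge at least $T^{-1/2}$.

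Two cost values suffice to show that the order $T^2$ cannot be improved.

**Theorem 4** *Fix an integer $\Delta\ge1$. Let $b$ be a sufficiently large even integer, and let $T=2\Delta b^2$. There is a sample with $\theta_i=c_i+2r$ for some $r>0$ that has the following property. From any $D_1(i)\propto w(c_i)$, against some $\theta$-learner, AdaBoost has cost at least $e^\Delta B_T/10$ after each of its first $T^2/(10^4\Delta)$ rounds.*

**Proof:** Let $s=1/b$ and $r=s/4$. Use blocks for $T^2$ rounds, with costs in the same units as before. The sample has three parts:

- a *hard part*, with edge $s$ and cost in $[e^\Delta,2e^\Delta]$;
- a *main part*, with edge $1/2$ and cost in $[e^{T/8},2e^{T/8}]$;
- a *reserve*, with edge $1/2$ and cost in $[e^\Delta,2e^\Delta]$.

Then $B_T\le5$. Let $P,Q,R$ be the current weights of the three parts. Initially $R\le e^{-T/9}Q$, and there are two cases.

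1. If $P\le e^{-T/18}Q$, merge the reserve into the main part, so that $R=0$.
2. Otherwise $R\le e^{-T/18}P$.

If $Q\ge3(P+R)$, the learner opens with the hypothesis that is correct exactly on the main part. This satisfies (2). AdaBoost gives it weight $\alpha_0=\frac12\ln(Q/(P+R))$, which makes $Q=P+R$ and preserves $R/P$. If $Q<3(P+R)$, there is no opening round and we set $\alpha_0=0$.

In case 1 we have $\alpha_0\ge T/36$. (If $P=0$, AdaBoost stops with the whole hard part misclassified, and we are done.) In both cases we now have $Q/P\le4$.

In the following rounds $t=1,\dots,n$, give drifts $2s$, $1$ and $0$ to the hard part, main part and reserve. This satisfies (2) as long as $R\le2sP$. Round $t$ multiplies $P$ by at least $e^{-2s\alpha_t}$, $Q$ by $e^{-\alpha_t}$, and $R$ by at most $e^{\alpha_t^2/2}$.

Let $\kappa_t$ be the value of $Q/P$ in round $t$. While $\kappa_t\le4$, we have $0<r_t\le\min\{0.9,\ \kappa_t+2s\}$, and so $0<\alpha_t\le\min\{2,\ 2\kappa_t+4s\}$. Therefore
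$$\kappa_t-\kappa_{t+1}\ge\kappa_t(1-e^{-\alpha_t/2})\ge\alpha_t\kappa_t/4.$$
So $\kappa_t$ stays at most $4$, and $\sum_t\alpha_t\kappa_t\le16$.

Put $V=\sum_{t=1}^n\alpha_t^2$. Then $V\le32+4s\sqrt{nV}$, which gives $V\le64+16s^2n$. For $n\le T^2/(10^4\Delta)$ and large $b$, both $V$ and $s\sum_{t=1}^n\alpha_t$ are at most $T/200$. Hence $R/P\le e^{-T/18+T/80}\le2s$ throughout, and (2) holds.

In case 1, the margin of a random hard example has mean at most $-T/36+T/100$ and variance at most $T/200$. By Chebyshev's inequality, at least half of the hard part is misclassified. In case 2, the margins of the reserve are symmetric about $-\alpha_0\le0$ for each label, so at least half of the reserve is misclassified. Either way the cost is at least $e^\Delta/2$. ■

## 4 Conclusion

We asked how much a booster can gain by using costs in its updating rule. Under the edge assumption behind AdaCost's bound, an update of AdaCost's form reaches training cost $B_T$ in $T$ rounds. Cost-initialized boosters need a factor $\ln\ln(d/B_T)$ more rounds in the worst case, and the leading constant is exact. AdaBoost can lose a factor of order $T$.

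The separation comes from edges that vary with cost. When all edges are equal, AdaBoost with cost-proportional weights already attains the bound of Theorem 1(a). Our lower bounds are asymptotic: their constants are large, their samples are exponentially large in the number of rounds, and their weak learners are adversarial. We have run no experiments. It remains open whether the same gap holds for learners that always return the best hypothesis of a fixed class.
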